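# Limits of overfitting correction in the regularized Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regularization removes the maximum likelihood phase transition of the Cox model at $\zeta=p/N=1$, and replica theory predicts a penalty that cancels the overfitting bias. This penalty depends on the unknown signal strength $S$. We determine how accurately any data-driven method can make such a correction. We assume uncensored data, Gaussian covariates with known covariance, an unknown base hazard rate, $p/N\to\zeta\in(0,\infty)$ and $S\ge1$. Among estimators whose noise is $O(S)$, we find up to constant factors the minimax error of the slope between inferred and true coefficients. The same rate governs the estimation of $S$. The bias can be removed if and only if $S=o(S_c)$, where $S_c\asymp N^{5/4}$ for $\zeta<1$, $S_c\asymp N^{1/4}$ for $\zeta>1$, and $S_c\asymp N^{3/4}(\log N)^{-1/4}$ in the window $|p-N|\le(N\log N)^{1/3}$. A transition at $\zeta=1$ therefore survives every form of regularization. For $\zeta<1$ the correctable range includes data whose event times are ordered perfectly by a linear risk score.

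*Keywords:* Cox proportional hazards, overfitting, bias correction, minimax lower bound, rank statistics, phase transition

## 1. Introduction

When the number $p$ of covariates is comparable to the number $N$ of samples, Cox regression [1] distorts the regression coefficients systematically. A plot of inferred against true coefficients shows a cloud whose slope $\kappa$ differs from one and whose width $v$ does not vanish. For maximum likelihood (ML) inference, the replica analysis of [2] predicts both quantities, and their divergence at $\zeta=p/N=1$.

Sheikh and Coolen [3] extended this analysis to ridge regression. The divergence then disappears, and the replica symmetric equations can be solved for the penalty that gives $\kappa=1$, also when $\zeta>1$. The answer depends on the length $S$ of the true coefficient vector, which they propose to recover from the fitted coefficients. Later studies treat generalized linear models [4], censoring [5], and the estimation of order parameters from data [6]. All of these keep $S$ fixed and analyse particular estimators. They leave open how accurate a bias correction can be, and for which signal strengths one exists at all.

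Signal strength has been studied in other models. For logistic regression, Sur and Candès [7] infer it from the location of the ML transition, and Chen and Mazumdar [8] study optimal rates under the restriction $N\gtrsim Sp$. In linear regression with known covariance, the explained fraction of variance can be estimated with additive error $\sqrt p/N$ [9, 10], which is optimal in the worst case [11]. This corresponds to a relative error $S^2\sqrt p/N$ in $S$. Lu [12] identified a different obstruction for $p>N$, caused by an unknown covariance matrix. In all these models the link between risk score and outcome is known. The Cox model is instead a transformation model, so the scale of its coefficients must be inferred from the randomness in the order of the events. Strong signals correspond to the small-noise limit that Bickel and Doksum [13] considered for parametric transformations.

Here we find the optimal accuracy of bias correction for uncensored data with Gaussian covariates of known covariance, for every $S\ge1$, among all estimators with $v=O(S)$. The main cases are as follows, up to constant factors and with errors capped at one.

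| Regime | Best possible error in $\kappa$ | Correction possible iff |
|---|---|---|
| $\zeta<1$ | $N^{-1/2}(1+S^2/N^2)$ | $S\ll N^{5/4}$ |
| $\lvert p-N\rvert\le(N\log N)^{1/3}$ | $(S/N)^{1/2}+S^2N^{-3/2}(\log N)^{1/2}$ | $S\ll N^{3/4}(\log N)^{-1/4}$ |
| $\zeta>1$ | $N^{-1/2}S^2$ | $S\ll N^{1/4}$ |

The last row is the Cox counterpart of the known linear rate. The first two thresholds and the critical window arise from the unknown base hazard rate. Theorem 1 gives one formula that covers these rows and the crossovers between them. We prove the lower bound in Section 2, and attain it in Section 3 with an explicit rank-based estimator. The proofs do not use the replica method.

## 2. Lower bounds for bias correction in Cox regression

### 2.1. Definitions and main result

The data are $N$ independent pairs $(t_i,z_i)$, with $z_i\sim\mathcal N(0,I_p)$ and hazard rate $\lambda^0(t)e^{\beta^0\cdot z_i}$. The base hazard rate $\lambda^0>0$ is unknown, and its integral $\Lambda^0$ maps $(0,\infty)$ onto itself. Equivalently,

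$$-\log\Lambda^0(t_i)-C_{\rm E}=\beta^0\cdot z_i+\epsilon_i,\tag{2.1}$$

where $C_{\rm E}$ is Euler's constant and the $\epsilon_i$ are independent centred Gumbel variables. The signal strength, and the slope and width of an estimator $\hat\beta$, are

$$S=|\beta^0|,\qquad \kappa=\hat\beta\cdot\beta^0/S^2,\qquad v=|\hat\beta-\kappa\beta^0|.$$

A known invertible covariance matrix $A$ is removed by $z\mapsto A^{-1/2}z$. Our $S$, $\kappa$ and $v$ then correspond to $\tilde S$, $w/\tilde S$ and $v$ in [3].

Put $L(k)=\log(eN/k)$, $d_*=(N\log N)^{1/3}$ and $d=\max\{|N-p|,d_*\}$. Define

$$S_c=\begin{cases}N^{1/2}d^{3/4}L(d)^{-1/2},&p<N,\\[1mm] Nd^{-3/4},&p\ge N,\end{cases}
\qquad
R(S)=\Big[\frac NS+(N-p)_+\Big]^{-1/2}+\Big(\frac S{S_c}\Big)^2.\tag{2.2}$$

The two expressions for $S_c$ have the same order when $d=d_*$.

**Theorem 1.** *Let $N\to\infty$ with $p/N\to\zeta\in(0,\infty)$.*

*(a) Let $S_0=S_0(N)\ge1$, let $\delta=o(\min\{1,R(S_0)\})$, and fix $C_0<\infty$. All estimators $\hat\beta$ and $\hat S$, randomized or not, satisfy*

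$$\inf\ \mathbb P\big(|\kappa-1|\le\delta,\ v\le C_0S\big)\to0,\qquad \inf\ \mathbb P\big(|\hat S/S-1|\le\delta\big)\to0.$$

*The infima are over all base hazard rates and all $\beta^0$ with $S_0\le S\le2S_0$.*

*(b) There are estimators $\hat\beta$ and $\hat S$, using only the covariates, the order of the event times and auxiliary random numbers, with the following property. Along every sequence of models with $1\le S=o(S_c)$,*

$$\kappa-1=O_P(R(S)),\qquad \hat S/S-1=O_P(R(S)),\qquad \mathbb P(v\le C_0S)\to1,$$

*where $C_0$ depends only on $\zeta$.*

Since $R(S)\to0$ exactly when $S=o(S_c)$, this condition is necessary and sufficient for achieving $\kappa\to1$ with $v=O(S)$, uniformly over the class in (a). The signal strengths form arbitrary sequences, so the implied constants are uniform in $S$.

Below, $C$ denotes constants that depend at most on $\zeta$. We write TV for total variation distance and $\|\cdot\|_F$ for the Frobenius norm. When distinguishing asymptotic cases we pass to subsequences.

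### 2.2. General formalism for a change of noise amplitude

Fix the probability density $\phi(u)\propto(1-u^2)_+^4$.

**Lemma 2.** *Let $M$ be a fixed matrix with $N$ rows. Let $\xi$ be independent of $\epsilon$, with independent coordinates that are each standard Gaussian or have density $\phi$. For $0<\sigma<\sigma'$,*

$${\rm TV}(M\xi+\sigma\epsilon,\ M\xi+\sigma'\epsilon)\le C(\sigma'^2-\sigma^2)\,\big\|(MM^T+\sigma^2I)^{-1}\big\|_F.$$

*Proof.* Let $f_\epsilon$ be the centred Gumbel density and $\nu(x)=f_\epsilon(x)^{-1}\int_x^\infty uf_\epsilon(u)\,du$ its Stein kernel [14]. Then $(\nu f_\epsilon)'=-xf_\epsilon$ and $\nu(x)\le C(1+|x|)$. Write $M\xi+\sigma\epsilon=T\omega$, where $T=(M,\sigma I)$ and $\omega=(\xi,\epsilon)$ has product density $\Pi$. The matrix $U=T^T(TT^T)^{-1}$ satisfies $TU=I$.

For smooth compactly supported $f$, repeated integration by parts gives

$$\frac{d}{d\sigma}\mathbb Ef(T\omega)=\sigma\sum_i\mathbb E\big[\nu(\epsilon_i)(\partial_i^2f)(T\omega)\big]=\sigma\,\mathbb E\big[f(T\omega)\Xi\big],$$

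where, with $\bar\nu=\mathbb E\nu(\epsilon_1)$,

$$\Xi=\bar\nu\sum_{a,b}(UU^T)_{ab}\frac{\partial_a\partial_b\Pi}{\Pi}+\sum_{i,a,b}U_{ai}U_{bi}\frac{\partial_a\partial_b[(\nu(\epsilon_i)-\bar\nu)\Pi]}{\Pi}.$$

Each fraction is a product of one-variable functions, one for each distinct coordinate among $\omega_a,\omega_b$ and, in the second sum, $\epsilon_i$. Each of these functions has mean zero and bounded second moment. For the Gumbel factors this holds because $\epsilon_i$ and $e^{-\epsilon_i}$ have all moments. For $\phi$ it holds because $\phi'^2/\phi$ and $\phi''^2/\phi$ are bounded.

Terms involving different sets of coordinates are therefore orthogonal, and each set occurs a bounded number of times. Hence

$$\mathbb E\,\Xi^2\le C\Big(\|UU^T\|_F^2+\sum_i(U^TU)_{ii}^2\Big)\le2C\|(TT^T)^{-1}\|_F^2.$$

The last norm decreases with $\sigma$. Integration over $\sigma$ proves the claim. ∎

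We also use the inverse Wishart moments [15]. If $W$ is an $n\times(n+j)$ standard Gaussian matrix and $j\ge4$, then

$$\mathbb E\,{\rm tr}(WW^T)^{-1}=\frac n{j-1},\qquad \mathbb E\,{\rm tr}(WW^T)^{-2}=\frac{n(n+j-1)}{j(j-1)(j-3)}.\tag{2.3}$$

### 2.3. Application to the Cox model

Put $q=p-1$. Draw $\theta_0$ uniformly from the unit sphere, and draw a centred Gaussian vector $\psi\in\theta_0^\perp$ with covariance $I_q/q$. Independently draw an increasing piecewise linear bijection $F$ of $\mathbb R$, whose law is chosen below. For $\sigma>0$ set

$$\beta^0=(\theta_0+\psi)/\sigma,\qquad \log\Lambda^0(t)=-C_{\rm E}-F(-\log t)/\sigma.\tag{2.4}$$

The direction of $\beta^0$ is uniform, and $S=\sqrt2\,\sigma^{-1}(1+O_P(N^{-1/2}))$.

In an orthonormal basis beginning with $\theta_0$, write the covariate matrix as $(Z_1,Z_2)$, where $Z_1$ is the first column. With $s_i=-\log t_i$, equation (2.1) becomes

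$$F(s_i)=y_i,\qquad y=Z_1+Z_2\psi+\sigma\epsilon.\tag{2.5}$$

Let $K=Z_2Z_2^T/q$, and let $\mathbb P_\sigma$ be the joint law of $\theta_0$ and the data.

**Proposition 3.** *Let $\delta'=o(\min\{1,R(S_0)\})$. The law of $F$ can be chosen so that ${\rm TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\to0$ whenever both $\sigma$ and $\sigma'$ equal $S_0^{-1}(1+O(\delta'))$.*

*Deduction of Theorem 1(a).* Suppose first that $\sqrt NR(S_0)\to\infty$, and choose $\delta+N^{-1/2}\ll\delta'\ll\min\{1,R(S_0)\}$. Since $\beta^0\cdot\theta_0=1/\sigma$,

$$\sigma\,\hat\beta\cdot\theta_0=\kappa+\sigma(\hat\beta-\kappa\beta^0)\cdot\theta_0.$$

Given $\beta^0$, the vector $\theta_0$ is independent of the data, and its law is invariant under rotations that fix $\beta^0$. The last term therefore has conditional second moment at most $\sigma^2v^2/q$.

Set $\mathcal T=\hat\beta\cdot\theta_0$ for the first assertion of (a), and $\mathcal T=\hat S/\sqrt2$ for the second. Outside a set of vanishing probability, the event in question implies $|\sigma\mathcal T-1|\le\delta'/4$.

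Fix $J$ and put $\sigma_j=(1+j\delta')/S_0$ for $1\le j\le J$. The $J$ events $\{|\sigma_j\mathcal T-1|\le\delta'/4\}$ are disjoint for large $N$. By Proposition 3, for some $j$ the $j$th event has $\mathbb P_{\sigma_j}$-probability at most $1/J+o(1)$. The prior gives probability $1-o(1)$ to $S_0\le S\le2S_0$, and $J$ is arbitrary. This proves (a) in this case.

If $\sqrt NR(S_0)$ is bounded, choose $\delta\ll\delta'\ll N^{-1/2}$. Take $F={\rm id}$ and $\beta^0=\sqrt2\,\theta_0/\sigma$ with fixed $\theta_0$. Lemma 2 with $M=0$ bounds the relevant TV distances by $O(\delta'\sqrt N)=o(1)$. Now $\kappa=\sigma\hat\beta\cdot\theta_0/\sqrt2$ exactly, and the same argument with disjoint events applies. ∎

We turn to Proposition 3. Two cases need only $F={\rm id}$, that is, Weibull base hazard rates. Conditioning on $\theta_0$ and the covariates and applying Lemma 2 gives

$${\rm TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le\mathbb E\min\{1,O(\delta')\,\mathcal I^{1/2}\},\qquad \mathcal I=\sigma^4\,{\rm tr}(K+\sigma^2I)^{-2}.$$

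*Case 1: the first term of $R(S_0)$ is the larger.* Put $j=\lceil N/S_0\rceil+4$ and $n=\min\{N,(q-j)_+\}$. Let $K_n$ be the leading $n\times n$ block of $K$. Eigenvalue interlacing and (2.3) give

$$\mathcal I\le N-n+\sigma^4\,{\rm tr}K_n^{-2}=O_P\big(1+N/S_0+(N-p)_+\big).$$

Thus $\delta'\mathcal I^{1/2}\to0$ in probability.

*Case 2: the second term is the larger, and $p\ge N+d_*$.* By (2.3), $\mathcal I\le\sigma^4{\rm tr}K^{-2}=O_P(\sigma^4N^4/d^3)=O_P((S_c/S_0)^4)$. The same conclusion follows.

*Case 3: the second term is the larger, and $p<N+d_*$.* Here $\zeta\le1$ and $S_c^2\asymp Nd^{3/2}/L(d)$. Moreover,

$$S_0/\sqrt N\to\infty.\tag{2.6}$$

Indeed, $S_0=O(\sqrt N)$ would give $(S_0/S_c)^4(N/S_0+d)=O\big(L(d)^2(\sqrt N/d^3+d^{-2})\big)\to0$, so the first term would be the larger. The next two subsections treat this case.

### 2.4. Random base hazard rates

We now show that an unknown base hazard rate can hide $k$ smoothly distributed coordinates of $y$, each with amplitude almost $\sqrt{L(k)}/k$. The proof uses a density splitting of the kind introduced by Nummelin [16].

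**Lemma 4.** *Suppose $k\ge N^{1/4}$, $\limsup k/N<1$ and $0<\tau=o(\sqrt{L(k)}/k)$. Let $y\sim\mathcal N(0,2I_N)$. One can construct $F$ independent of $y$, together with random variables $\mathcal G$ and $u\in[-1,1]^k$, such that:*

1. *$\mathcal G$ determines $s=F^{-1}(y)$, a vector $y^0$ and an $N\times k$ matrix $B$, and $y=y^0+Bu$;*
2. *$u$ has density $\phi^{\otimes k}$ and is independent of $\mathcal G$;*
3. *$B^TB=\tau^2I_k$ with probability tending to one, and $B=0$ otherwise.*

*Proof.* Choose $\tau\ll\ell\ll\sqrt{L(k)}/k$. The *cells* are the intervals $[j\ell,(j+1)\ell)$ contained in $[-\log N,\log N]$. Let $H_j$ be the tent function supported on cell $j$, with value one at its midpoint. Set

$$F(s)=s+\sum_j\alpha_jH_j(s),$$

where the $\alpha_j$ are independent with density $\pi(\alpha)=(4/\ell)\phi(4\alpha/\ell)$. Then $\frac12\le F'\le\frac32$, and $F$ maps each cell onto itself. The occupation numbers $n_j$ are therefore the same for $s$ and $y$, and are independent of $\alpha$.

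Put $h_j=(H_j(s_i))_{i\le N}$. These vectors have disjoint supports, and $y=s+\sum_j\alpha_jh_j$. Given $s$, the $\alpha_j$ are independent with densities

$$f_j(\alpha)\propto\pi(\alpha)(1+2\alpha/\ell)^{n_j^-}(1-2\alpha/\ell)^{n_j^+}e^{-|s+\alpha h_j|^2/4},$$

where $n_j^-$ and $n_j^+$ count the $s_i$ in the left and right halves of the cell.

*Estimates for an occupied cell.* We have $-(\log f_j)''\le-(\log\pi)''+16n_j/\ell^2+n_j/2$. The Fisher information $\mathcal J_j=\int f_j'^2/f_j=-\int f_j(\log f_j)''$ consequently satisfies

$$\mathbb E[\mathcal J_j\mid(n_i)_i]\le Cn_j/\ell^2.\tag{2.7}$$

Since $\ell\log N\to0$, the Gaussian density varies by at most a factor two on a cell. A point in cell $j$ thus has $H_j(s_i)\le x$ with probability at most $Cx$. If $|h_j|^2\le n_j\tau/\ell$, at least half of the points have $H_j(s_i)^2\le2\tau/\ell$. Markov's inequality gives

$$\mathbb P\big(|h_j|^2\le n_j\tau/\ell\mid(n_i)_i\big)\le C\sqrt{\tau/\ell}.\tag{2.8}$$

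*Splitting.* Put $\tau_j=\tau/|h_j|$ and $f_j^-(\alpha)=\inf_{|\alpha'-\alpha|\le\tau_j}f_j(\alpha')$. The convolution of $f_j^-$ with $\tau_j^{-1}\phi(\cdot/\tau_j)$ is pointwise at most $f_j$. Its missing mass is at most $2\tau_j\int|f_j'|\le2\tau_j\mathcal J_j^{1/2}$. Given $s$, we may therefore generate the $\alpha_j$ independently as

$$\alpha_j=\alpha_j^0+\iota_j\tau_ju_j,\qquad \iota_j\in\{0,1\},\qquad \mathbb P(\iota_j=0\mid s)\le2\tau_j\mathcal J_j^{1/2},$$

with $u_j\sim\phi$ independent of $(s,\alpha_j^0,\iota_j)$. Call an occupied cell *active* if $\iota_j=1$. By (2.7) and (2.8), the expected fraction of occupied cells that are inactive is at most $C\sqrt{\tau/\ell}\to0$.

*Counting cells.* If $k\asymp N$, the expected number of pairs sharing a cell is at most $N^2\ell=o(N)$. There are then $N-o_P(N)$ occupied cells.

If $k=o(N)$, consider the cells in $|y|\le\sqrt{L(k)}$. Each has probability at least $\ell(k/N)^{1/4}/C$. The expected number occupied is thus at least

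$$C^{-1}\min\{\sqrt{L(k)}/\ell,\ N^{3/4}k^{1/4}\}\gg k.$$

The occupation indicators are negatively correlated, so the variance of this number is at most its mean.

In both cases there are at least $k$ active cells with probability tending to one. On this event let $u$ consist of the $u_j$ of the first $k$ active cells, and let $B$ have the corresponding columns $\tau h_j/|h_j|$. Let $\mathcal G$ contain $s$, all $(\alpha_j^0,\iota_j)$ and the remaining $u_j$. Off this event include every $u_j$ in $\mathcal G$, set $B=0$, and draw $u$ independently. ∎

### 2.5. Conversion into a linear problem

In Case 3 take

$$k=(N-p)_++\lceil\zeta d/2\rceil+2,\qquad \tau=\frac{\sqrt{L(k)}}{\Omega k},$$

where $\Omega\to\infty$ so slowly that $\Omega^2\delta'(S_c/S_0)^2\to0$. Then $k\asymp d$, and Lemma 4 applies.

Use its law of $F$ in (2.5), and draw $(\mathcal G,u)$ from the conditional law given $(y,F)$ that the lemma provides. The data are a function of $(Z_1,Z_2,\mathcal G)$. It suffices to compare the laws of this triple.

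Given $(Z_2,\epsilon)$, the vectors $Z_1$ and $Z_2\psi$ are independent Gaussians with covariances $I$ and $K$. Their sum is $y-\sigma\epsilon$. Gaussian conditioning gives the exact representation

$$(I+K)Z_1-y^0=Bu+(K+K^2)^{1/2}\xi-\sigma\epsilon,\tag{2.9}$$

where $\xi$ is standard Gaussian and independent of $(Z_2,\mathcal G,u,\epsilon)$.

We modify the law of $(\psi,Z_2,\mathcal G,u,\epsilon)$ in three steps, each at a cost $o(1)$ in total variation.

1. Given $(\psi,Z_2,\epsilon)$, we have $y\sim\mathcal N(Z_2\psi+\sigma\epsilon,I)$. Delete $\sigma\epsilon$ from this mean. The cost is at most $\sigma\mathbb E|\epsilon|$, which vanishes by (2.6). Now $\epsilon$ is independent of the other variables, and $y\mid\psi\sim\mathcal N(0,(1+|\psi|^2)I)$. Since $|\psi|^2=1+O_P(N^{-1/2})$, the law of $y$ is contiguous to that in Lemma 4. Hence $\mathbb P(B=0)\to0$ still holds.

2. Given $(\psi,y)$, the rows of $Z_2$ are independent Gaussians with means $y_i\psi/(1+|\psi|^2)$ and covariance $I-\psi\psi^T/(1+|\psi|^2)$. Replace $y$ by $y^0$ in these means. The cost is at most $\sup|Bu|\le\tau\sqrt k\to0$.

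3. Given $(\psi,\mathcal G)$, the density of $u$ is proportional to
$$\phi^{\otimes k}(u)\exp\Big[\frac12\Big(\frac12-\frac1{1+|\psi|^2}\Big)|y^0+Bu|^2\Big].$$
Since $|y^0|=O_P(\sqrt N)$, the exponent varies by $O_P(\tau\sqrt k)=o_P(1)$ over $[-1,1]^k$. Replace this density by $\phi^{\otimes k}$.

The modified law does not depend on $\sigma$, and makes $(Z_2,\mathcal G)$, $u$ and $\epsilon$ independent. We can now apply Lemma 2 to (2.9), conditionally on $(Z_2,\mathcal G)$. The sign of $\epsilon$ is immaterial because $u$ and $\xi$ are symmetric. We obtain

$${\rm TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le o(1)+\mathbb E\min\big\{1,\ O(\delta')S_0^{-2}\|(K+BB^T)^{-1}\|_F\big\},\tag{2.10}$$

where the norm is infinite for a singular matrix.

To bound the norm, let $W$ be the restriction of $Z_2$ to $\psi^\perp$. This is an $N\times(p-2)$ standard Gaussian matrix independent of $\mathcal G$, and $K\succeq WW^T/q$. On the event $B\ne0$, split $\mathbb R^N$ into ${\rm range}(B)^\perp$ and ${\rm range}(B)$. Then $K+BB^T\succeq TT^T$ and $TU=I$, with

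$$T=\begin{pmatrix}W_1/\sqrt q&0\\W_2/\sqrt q&\tau I_k\end{pmatrix},\qquad U=\begin{pmatrix}\sqrt q\,W_1^+&0\\-W_2W_1^+/\tau&I_k/\tau\end{pmatrix}.$$

Here $W_1^+$ is the pseudoinverse. Every right inverse obeys $(TT^T)^{-1}\preceq U^TU$. Hence the squared norm in (2.10) is at most $\|U\|_4^4$, where $\|\cdot\|_4$ is the Schatten norm.

The matrix $W_1$ has at least $\zeta d/2$ more columns than rows. For $\Sigma=(W_1W_1^T)^{-1}$, equation (2.3) gives ${\rm tr}\,\Sigma=O_P(N/d)$ and ${\rm tr}\,\Sigma^2=O_P(N^2/d^3)$. Also

$$\mathbb E\big[\|W_2W_1^+\|_4^4\mid W_1\big]=k(k+1)\,{\rm tr}\,\Sigma^2+k({\rm tr}\,\Sigma)^2=O_P(N^2/d).$$

By the triangle inequality and $d^3\ge N\log N$,

$$\|U\|_4^4=O_P\Big(\frac{N^4}{d^3}+\frac{N^2}{d\tau^4}\Big)=O_P\Big(\frac{\Omega^4N^2d^3}{L(d)^2}\Big)=O_P(\Omega^4S_c^4).$$

The right-hand side of (2.10) therefore vanishes. This proves Proposition 3 and Theorem 1(a). ∎

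## 3. Rank-based theory of optimal correction

### 3.1. Order parameters of the sorted data

In this section $\sigma=1/S\le1$ and $\theta=\beta^0/S$. Put $x_i=\theta\cdot z_i$ and $y_i=x_i+\sigma\epsilon_i$. Relabel the samples by decreasing event time, so that $y_1<\dots<y_N$. The sorted covariate matrix is

$$Z=x\theta^T+W,\tag{3.1}$$

where the rows of $W$ are independent standard Gaussians in $\theta^\perp$, independent of $(x,y)$.

Let $(X,Y)$ be one unsorted pair, and let $G$ be the increasing function of $Y$ that is standard Gaussian. Define

$$\mu(y)=\mathbb E[X\mid Y=y],\qquad \gamma(y)={\rm Var}(X\mid Y=y),\qquad \Gamma(\sigma^2)=\mathbb E\gamma(Y).$$

Write $g=(g_1,\dots,g_N)$ for the sorted values of $G$, and $\bar g=\mathbb Eg$. The law of $g$ does not depend on the model parameters. The next two lemmas are proved in the appendices.

**Lemma 5.** *For large $N$ and $N^{1/4}\le k\le N/4$, there is an explicit subspace $V\ni\bar g$, depending only on $(N,k)$ and of dimension at most $k$, with the following properties. If $P$ is the orthogonal projection onto $V^\perp$, then*

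$$r_0^2:=\mathbb E|Pg|^2\le\frac{CL(k)}k,\qquad {\rm Var}\,|Pg|^2\le\frac{CL(k)^2}{k^3},\qquad \mathbb E|Pf(y)|^2\le\frac{CN\log^2N}{k^2}.$$

*The last bound holds for every 1-Lipschitz function $f$, applied coordinatewise.*

**Lemma 6.** *Uniformly for $0\le\sigma\le1$, we have $0\le\mu'\le1$, $\ 1/C\le\Gamma'\le C$, $\ \mathbb E[XG]\ge1/C$, and*

$$\|\mu(Y)-G\|_{L^2}\le C\sigma^2,\qquad \|\gamma(Y)-\Gamma(\sigma^2)\|_{L^6}\le C\sigma^3.$$

Put $n=\dim V^\perp\ge3N/4$ and $m=\bar g/|\bar g|$. Our two order parameters are

$$a=m\cdot x,\qquad r=|Px|.$$

Hoeffding's theorem $|\bar g|^2/N\to1$ [17] gives $\mathbb E|g-\bar g|^2=o(N)$. Hence $a/\sqrt N=\mathbb E[XG]+o_P(1)$, which is bounded away from zero. Also $r\le|x|=O_P(\sqrt N)$.

### 3.2. Expression for the residual

**Lemma 7.** *For $k$ as in Lemma 5,*

$$r^2=r_0^2+n\Gamma(\sigma^2)+O_P\big(\sqrt N\sigma^2+L(k)k^{-3/2}+N\sigma^3\big).\tag{3.2}$$

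*The term $N\sigma^3$ can be omitted if $k\asymp SN^{1/3}$, or if $k=O(SN^{1/3})$ and $S\ge N^{1/4}$. If $S$ is bounded, then $r^2/N$ is bounded away from zero with probability tending to one.*

*Proof.* Write $\mu=(\mu(y_i))_i$, $\gamma_i=\gamma(y_i)$ and $e=x-\mu$, so that

$$r^2=e\cdot Pe+|P\mu|^2+2e\cdot P\mu.$$

Given $y$, the $e_i$ are independent and centred, with variances $\gamma_i$. Since $e_i=-\sigma(\epsilon_i-\mathbb E[\epsilon_i\mid y])$, we have $\sum_i\mathbb Ee_i^4\le CN\sigma^4$. Lemma 6 gives $\max_i|\gamma_i-\Gamma|=O_P(N^{1/6}\sigma^3)$.

*The first term.* Because $\sum_jP_{ij}^2\le1$, the conditional variance of $e\cdot Pe$ is at most $3\sum_i\mathbb E[e_i^4\mid y]=O_P(N\sigma^4)$. Its conditional mean is

$$\sum_iP_{ii}\gamma_i=n\Gamma+\sum_i(\gamma_i-\Gamma)-\sum_i(1-P_{ii})(\gamma_i-\Gamma).$$

The first sum on the right is a sum of independent centred variables once the sorting is undone. In the second, the weights lie in $[0,1]$ and add up to at most $k$. Therefore

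$$e\cdot Pe=n\Gamma+O_P\big(\sqrt N\sigma^2+\sigma^3\min\{N,kN^{1/6}\}\big).\tag{3.3}$$

*The second term.* We have $|\mu-g|=O_P(\sqrt N\sigma^2)$ and $|Pg|=O_P(1)$. By Lemma 5,

$$|P\mu|^2=r_0^2+O_P\big(L(k)k^{-3/2}+\sqrt N\sigma^2+N\sigma^4\big).\tag{3.4}$$

*The cross term.* Its conditional variance gives

$$e\cdot P\mu=O_P\big(|P\mu|\max_i\gamma_i^{1/2}\big)=O_P\big(N^{-1/2}|P\mu|^2+\sqrt N\sigma^2+N^{2/3}\sigma^3\big).\tag{3.5}$$

Since $N^{-1/2}r_0^2\le CL(k)k^{-3/2}$, these estimates prove (3.2). They also prove its sharper form when $k=O(SN^{1/3})$ and $S\ge N^{1/4}$.

If $k\asymp SN^{1/3}$, Lemma 5 shows directly that $|P\mu|^2$ and $r_0^2$ are $O_P(\sigma^2N^{1/3}\log^2N)$. The first bound in (3.5) is then $O_P(\sigma^2N^{1/4}\log N)$. Together with (3.3), this gives the sharper form again.

Finally, if $S$ is bounded, then $r^2\ge\sum_iP_{ii}\gamma_i-o_P(N)$. This sum is at least the sum of the $n\ge3N/4$ smallest $\gamma_i$. The median of $\gamma(Y)$ is bounded away from zero for $\sigma$ in a compact subset of $(0,1]$, which proves the last claim. ∎

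### 3.3. Measurement of the order parameters

The vector $x$ is not observed, but $a$ and $r$ can be measured. Let $b=Z^Tm$, and let $Z_\perp$ be the $n\times p$ matrix that represents $PZ$ in an orthonormal basis of $V^\perp$.

Condition on $x$. By (3.1), there are orthonormal coordinates in which

$$b=(a,\omega_0),\qquad \text{and $Z_\perp$ has rows }\ (r,\omega_1),(0,\omega_2),\dots,(0,\omega_n),\tag{3.6}$$

with independent $\omega_i\sim\mathcal N(0,I_{p-1})$. The statistics below do not depend on these coordinates. First,

$$\hat a^2:=|b|^2-(p-1)=a^2\big(1+O_P(N^{-1/2})\big).\tag{3.7}$$

We give two methods for $r$. Each involves an integer $D\to\infty$ with $D=O(N)$.

*Method A: $D=n-p+1$.* The quantity $b^T(Z_\perp^TZ_\perp)^{-1}b$ is the smallest squared length of a vector of coefficients that expresses $b$ through the rows in (3.6). The first coefficient must be $a/r$. The others must express $\omega_0-(a/r)\omega_1$ through $\omega_2,\dots,\omega_n$. The standard law of an inverse Wishart quadratic form gives

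$$1+b^T(Z_\perp^TZ_\perp)^{-1}b=\Big(1+\frac{a^2}{r^2}\Big)\Big(1+\frac{\chi^2_{p-1}}{\chi^2_D}\Big),$$

with independent chi-square variables. The last factor is $(n/D)(1+O_P(D^{-1/2}))$. Since $r/a=O_P(1)$,

$$\hat r^2:=\frac{\hat a^2}{\frac Dn[1+b^T(Z_\perp^TZ_\perp)^{-1}b]-1}=r^2+O_P\big(D^{-1/2}r^2\big).\tag{3.8}$$

*Method B: any $D\ge p-n$.* Append independent standard Gaussian covariates until the dimension is $n+D$. The representation (3.6) persists. Let $Q$ be the squared distance from the extended $b$ to the row space of the extended $Z_\perp$. Projecting out $\omega_2,\dots,\omega_n$ leaves two vectors in $\mathbb R^{1+D}$, and gives

$$Q=\chi^2_{D-1}+\frac{(a\chi_D-r\xi)^2}{r^2+\chi_D^2},\qquad \xi\sim\mathcal N(0,1).$$

Consequently

$$Q-D=\frac{a^2D}{D+r^2}\Big[1+D^{-1/2}O_P\Big(\frac{r^2}{D+r^2}+\frac r{\sqrt N}+\frac{D+r^2}N\Big)\Big].$$

We invert this relation, using $r^2=O_P(N)$ and $Dr/\sqrt N\le r^2+D^2/N$:

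$$\frac{a^2D}{Q-D}=D+r^2+O_P\big(D^{-1/2}(r^2+D^2/N)\big).$$

Let $Q'$ be the same statistic in dimension $n+2D$. It obeys this relation with $2D$ in place of $D$. Subtracting that relation from twice the present one cancels the leading term. With (3.7) we find

$$\hat r^2:=2\hat a^2D\Big[\frac1{Q-D}-\frac1{Q'-2D}\Big]=r^2+O_P\big(D^{-1/2}r^2+D^{3/2}/N\big).\tag{3.9}$$

### 3.4. Scaling of the tuning parameters with $S$

Given a trial value $S_1\in[1,\infty]$, put

$$D_0=\min\{N,\ d+N/S_1\},\qquad k=\min\{D_0/4,\ S_1N^{1/3}\}.$$

Use Method A if $N-p\ge\max\{d_*,N/S_1\}$. In that case $k\le d/2$, so $D\ge d/2$. Otherwise use Method B with $D=(p-n)_++\lceil D_0\rceil$. In both cases $D\asymp d+N/S_1$ and $k=O(D)$.

Let $\hat\sigma^2\in[0,1]$ minimize $|\hat r^2-r_0^2-n\Gamma(\hat\sigma^2)|$, and set

$$\hat S=1/\hat\sigma,\qquad \hat\beta=\hat S\,b/\hat a.\tag{3.10}$$

Here $b$ is formed from the original covariates. Undefined expressions may be given arbitrary values.

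Lemma 7, equations (3.8) and (3.9), and $\Gamma'\ge1/C$ yield

$$\frac{\hat\sigma^2}{\sigma^2}-1=O_P\Big(D^{-1/2}+\frac{S^2L(k)}{Nk^{3/2}}+\frac{S^2D^{3/2}}{N^2}\mathbf 1_{\rm B}+\frac1S\Big),\tag{3.11}$$

where $\mathbf 1_{\rm B}$ indicates Method B.

*A trial value of the right order.* Suppose $S_1\asymp S$. Then $k=O(SN^{1/3})$, and $k\asymp SN^{1/3}$ whenever $S<N^{1/4}$. Lemma 7 therefore removes the term $1/S$.

Consider the second term of (3.11). If $k=S_1N^{1/3}$, then $S=O(N^{2/3})$ and the term is $O(N^{-1/2})$. If $k=D_0/4$, then $k\ge d/C$ and the term is $O((S/S_c)^2)$. For $p\ge N$ this uses $L(k)\le\log N\le d^3/N$.

For the first and third terms there are three possibilities.

- In Method A, $D\asymp N/S+(N-p)_+$.
- In Method B with $d\le N/S_1$, we have $D\asymp N/S\asymp N/S+(N-p)_+$. Both terms have order $D^{-1/2}$.
- In Method B with $d>N/S_1$, necessarily $N-p<d_*$, so $S_c\asymp Nd^{-3/4}$. Both terms are $O(S^2d^{3/2}/N^2)=O((S/S_c)^2)$.

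Since $R(S)\ge(2N)^{-1/2}$, the error in (3.11) is $O_P(R(S))$ in every case.

*Choice of the trial value.* First run the procedure with $S_1=\infty$. If $S\to\infty$ and $S=o(S_c)$, the error in (3.11) is $O_P(d^{-1/2}+(S/S_c)^2+1/S)=o_P(1)$. If $S$ is bounded, then $\hat r^2=r^2+o_P(N)$, and the last claim of Lemma 7 keeps $\hat\sigma$ away from zero. In either case this pilot estimate is within a constant factor of $S$ with probability tending to one.

Round the pilot estimate up to a power of two, and use it as $S_1$ in a second run. Outside an event of vanishing probability, $S_1$ takes one of boundedly many deterministic values, each of order $S$. A union bound gives $\hat S/S-1=O_P(R(S))$.

Finally, (3.6), (3.7) and (3.10) give

$$\kappa=\frac{\hat S}S\,\frac a{\hat a}=1+O_P(R(S)),\qquad \frac vS=\frac{\hat S}S\,\frac{|\omega_0|}{\hat a}=\frac{\sqrt\zeta}{\mathbb E[XG]}+o_P(1).$$

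This completes the proof of Theorem 1(b). ∎

## 4. The regimes $\zeta>1$, $\zeta=1$ and $\zeta<1$

All three thresholds disappear if $\Lambda^0$ is known. By (2.1), the estimator $-N^{-1}\sum_iz_i\log\Lambda^0(t_i)$ is then exactly unbiased, with $\kappa=1+O_P(N^{-1/2})$ and $v=O_P(S)$ for all $S\ge1$.

For $\zeta>1$, the lower bound used only Weibull hazards with an unknown exponent. These are powers of one cumulative hazard, up to a constant factor. The obstruction therefore already occurs within the two-parameter variational family of [2, 3].

Near $p=N$, two errors in $r^2$ compete. Measurement contributes $D^{3/2}/N$ in (3.9). The random spacings of the risk scores contribute $L(k)/k^{3/2}$ in (3.2), where $k=O(D)$. They balance at $D^3\asymp N\log N$, which explains the width of the critical window.

For $\zeta<1$, the correctable range extends beyond the existence of the ML estimator.

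**Proposition 8.** *If $p/N\to\zeta\in(0,1)$ and $S\gg N\log N$, then with probability tending to one some linear risk score orders all event times perfectly. The partial likelihood then has no maximizer.*

*Proof.* Choose $\sigma\log N\ll\ell\ll1/N$. Let $\mathcal C$ be the set of $i$ such that $|y_i-y_j|\le\ell$ for some $j\ne i$. Then $|\mathcal C|=o_P(N)$, and $\mathcal C$ is independent of $W$ in (3.1). The submatrix $W_{\mathcal C}$ thus has $\|W_{\mathcal C}^+\|=O_P(N^{-1/2})$, and $h=\sigma W_{\mathcal C}^+\epsilon_{\mathcal C}$ has length $O_P(\sigma)$.

For $i\in\mathcal C$ we have $(\theta+h)\cdot z_i=y_i$. The other rows of $W$ are independent of $h$, so

$$\max_{i\notin\mathcal C}|(\theta+h)\cdot z_i-y_i|=O_P(\sigma\log N)=o_P(\ell).$$

The scores $(\theta+h)\cdot z_i$ therefore have the same order as the $y_i$. The partial likelihood tends to one along this direction, and is less than one at every finite parameter. ∎

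For $N\log N\ll S\ll N^{5/4}$, the observed order is thus compatible with a noiseless model. Nevertheless (3.10) recovers the finite signal strength consistently.

## 5. Discussion

Theorem 1 marks the limit of the programme of [3], in which $S$ is inferred from the data and used to tune the regression to unit slope. For fixed $S$, a slope error of order $N^{-1/2}$ is attainable at every $\zeta$, and cannot be improved. Its prefactor stays bounded in $S$ for $\zeta<1$, grows as $S^{1/2}$ at $p=N$, and grows as $S^2$ for $\zeta>1$. Regularization keeps the estimator finite across $\zeta=1$, but it cannot remove this change in the information that the data carry. The lower bound covers penalties chosen by cross-validation or by replica equations, and any subsequent rescaling, provided $v=O(S)$.

The lower bound remains valid if the covariance matrix is unknown. It also holds under independent censoring whose law does not depend on the model parameters, since such censoring can be simulated from uncensored data. The matching upper bound needs Gaussian covariates, a known covariance and no censoring. We have not optimized the constants or the width $v$, and we have not shown that a tuned ridge estimator attains the rate $R(S)$. Whether it does, and how censoring changes the thresholds, are natural next questions.

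## Appendix A. Self-averaging of the order statistics

We prove Lemma 5. The variable $Y$ is log-concave with variance at most three. By [18], its density and distribution function satisfy

$$f_Y\ge\min\{F_Y,1-F_Y\}/C.\tag{A.1}$$

The sorted vectors $y$ and $g$ are also log-concave. Borell's lemma [19] therefore bounds the $L^4$ norm of any seminorm of either vector by a constant times its mean.

*Mean spacings.* Put $\Delta_i=g_{i+1}-g_i$ and $i^*=\min\{i,N-i\}$. With $\mathsf B\sim{\rm Beta}(i,N-i)$,

$$\mathbb E(y_{i+1}-y_i)=\binom Ni\int F_Y^i(1-F_Y)^{N-i}\,dy=\frac N{i(N-i)}\,\mathbb E\,\frac{\mathsf B(1-\mathsf B)}{f_Y(F_Y^{-1}(\mathsf B))}.$$

By (A.1), this is at most $C/i^*$. In the Gaussian case the last ratio is at most $C[\log(e/\mathsf B)]^{-1/2}$, and $\mathbb P(\mathsf B>\sqrt{i/N})\le\sqrt{i/N}$. Using symmetry for $i>N/2$, we obtain

$$\mathbb E\Delta_i\le C\bar\Delta_i,\qquad \bar\Delta_i=\frac1{i^*\sqrt{L(i^*)}}.$$

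*The subspace.* Put $\ell=C_1\sqrt{L(k)}/k$. Cut the ranks at the middle, and at every gap for which $i^*$ is a power of two. Divide each range whose interior gaps satisfy $2^j<i^*<2^{j+1}$ into blocks of $\max\{1,\lfloor\ell\,2^jL(2^j)^{1/2}\rfloor\}$ consecutive ranks, the last block possibly shorter. A block $\mathcal B$ then satisfies

$$|\mathcal B|\,\bar\Delta_i\le\ell\quad\text{for each of its interior gaps }i.\tag{A.2}$$

Such a range produces at most $\min\{2^{j+1},\ 1+4\ell^{-1}L(2^j)^{-1/2}\}$ blocks. Use the first bound for $2^j\le k/64$ and the second otherwise. The total is at most $k/8+C\log N+C\sqrt{L(k)}/\ell$. This is at most $k/2$ for a sufficiently large constant $C_1$ and large $N$.

Let $V$ consist of the vectors that are, on each block, a linear combination of $\bar g$ and the constant vector. Then $\bar g\in V$ and $\dim V\le k$.

*Lipschitz functions.* By (A.2), the range of $y$ on a block has mean at most $C\ell\sqrt{\log N}$. By Borell's lemma its second moment is at most $C\ell^2\log N$. Approximating $f(y)$ by a constant on each block gives $\mathbb E|Pf(y)|^2\le CN\ell^2\log N$. This is the third bound of the lemma.

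*Gaussian fluctuations.* The spacings $\Delta$ have density proportional to

$$\exp\Big[-\frac1{2N}\sum_{i<j}(\Delta_i+\dots+\Delta_{j-1})^2\Big]$$

on the positive orthant. In the variables $\sqrt{\Delta_i}$, the negative log-density, including the Jacobian, has Hessian at least ${\rm diag}(1/\Delta_i)$. The Brascamp–Lieb variance inequality [20] gives

$${\rm Var}\,\Psi(\Delta)\le4\sum_i\mathbb E\big[\Delta_i^2(\partial_i\Psi)^2\big].\tag{A.3}$$

Weighted inequalities of this form on the orthant are due to Klartag [21].

Let $\Psi_{\mathcal B}$ be the contribution of block $\mathcal B$ to $\Psi=|Pg|^2$. It depends only on the spacings inside that block. For $i,j\in\mathcal B$, equations (A.2) and (A.3) give ${\rm Var}(g_j-g_i)\le C\ell^2/|\mathcal B|$. Approximating $g_j$ by $\bar g_j+g_i-\bar g_i$, with $i$ fixed, yields $\mathbb E\Psi_{\mathcal B}\le C\ell^2$. Borell's lemma then gives $\mathbb E\Psi_{\mathcal B}^2\le C\ell^4$. In particular, $r_0^2\le Ck\ell^2\le CL(k)/k$.

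For a gap inside $\mathcal B$ we have $(\partial_i\Psi)^2\le4|\mathcal B|\Psi_{\mathcal B}$. For a gap between blocks the derivative is zero. By (A.3) and the Cauchy–Schwarz inequality,

$${\rm Var}\,\Psi\le C\ell^2\sum_{\mathcal B}|\mathcal B|\sum_{i\text{ inside }\mathcal B}\bar\Delta_i^2\le Ck\ell^4\le CL(k)^2/k^3.\qquad∎$$

## Appendix B. Conditional moments of the risk score

We prove Lemma 6. Put $h(y)=\mathbb E[\epsilon\mid Y=y]$ and $\mathsf v(y)={\rm Var}(\epsilon\mid Y=y)$. Then $\mu=y-\sigma h$ and $\gamma=\sigma^2\mathsf v$. The conditional density of $\epsilon$ is proportional to $f_\epsilon(\epsilon)e^{\sigma y\epsilon-\sigma^2\epsilon^2/2}$, so

$$h'=\sigma\mathsf v,\qquad \mathsf v'=\sigma\,\mathbb E[(\epsilon-h)^3\mid Y=y].$$

Since $(\log f_\epsilon)''<0$, the Brascamp–Lieb inequality gives $\sigma^2\mathsf v<1$. Thus $0<\mu'\le1$.

By [22], condition (A.1) implies $\|f(Y)-\mathbb Ef(Y)\|_{L^j}\le Cj\|f'(Y)\|_{L^j}$ for $j\ge1$. All moments of $\epsilon$ are finite. Hence $\|h(Y)\|_{L^2}\le C\sigma$ and $\|\mathsf v(Y)-\mathbb E\mathsf v(Y)\|_{L^6}\le C\sigma$. The second inequality is the claimed bound on $\gamma$.

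Next, $(\log f_Y)'=-\mu$. The Fisher information of $Y$ relative to the standard Gaussian is therefore $\sigma^2\mathbb Eh(Y)^2\le C\sigma^4$. By the Gaussian transportation and logarithmic Sobolev inequalities [23, 24], this relative information bounds the squared Wasserstein distance to the Gaussian. That squared distance equals $\mathbb E(Y-G)^2$, since the coupling is monotone. It follows that $\|\mu(Y)-G\|_{L^2}\le C\sigma^2$.

The identity $\frac{d}{d(\sigma^2)}\mathbb E\,\mathsf v(Y)=-\mathbb E\,\mathsf v(Y)^2$ of [25] gives

$$\Gamma'(\sigma^2)=\mathbb E\big[\mathsf v(Y)\big(1-\sigma^2\mathsf v(Y)\big)\big]>0.$$

Also $\mathbb E[XG]>0$, because $\mathbb E[G\mid X]$ is strictly increasing. Both expectations are continuous in $\sigma\in[0,1]$, by almost sure continuity of the integrands and uniform integrability. Compactness gives the remaining bounds. ∎
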